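# Shorter experiments for almost sure identification of linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exact identification of a linear time-invariant system with $m$ inputs, order $n$ and lag $\ell$ from one noise-free trajectory with unknown initial state, given bounds $\ell\le L$ and $n\le N$. For minimal systems, Camlibel, van Waarde and Rapisarda proved that the shortest informative experiment has $T=L^a+(L^a+1)m+n$ samples, where $L^a=\min(L,N-n+\ell)$. We show that a random input and a stopping rule identify every such system with probability one from fewer samples whenever $\ell<L$ and $n<N$. The length is then $1+\max\{\ell+(\ell+1)m+n,\ L^a+\kappa\}$, where $\kappa\le n$ is a reachability index. This saves at least $m(L^a-\ell)$ samples. If one of the two bounds is tight, the length is $T$. We also prove that no randomized online procedure that is correct with probability one can stop earlier, except on a null set of systems and initial states.

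## 1. Introduction

*Background*: Experiment design asks how a system should be excited, and for how long, so that a model can be recovered from its response. For noise-free linear systems, the fundamental lemma of Willems et al. [3] gives an answer in terms of persistency of excitation. Van Waarde [4] showed that fewer samples suffice if each input may depend on earlier outputs. Camlibel and Rapisarda [2] characterized the *informative* data sets, which determine a minimal system uniquely among those of lag at most $L$ and order at most $N$. Building on this, Camlibel, van Waarde and Rapisarda [1] constructed an online experiment that is informative after

$$T=L^a+(L^a+1)m+n,\qquad L^a=\min(L,N-n+\ell),$$

samples. No shorter data set is informative.

If the lag were known, $T_0=\ell+(\ell+1)m+n$ samples would be enough. The remaining $(m+1)(L^a-\ell)$ samples only serve to exclude systems that are more complex than the true one. With many inputs and conservative bounds, they make up most of the experiment. However, many of the excluded systems fit the data only because their parameters are tuned to the applied input. If that input is random, the true system cannot have been tuned to it. This raises two questions:

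> How many samples are needed if, for every system, the returned model must be exact with probability one?
>
> Which input and which stopping rule attain this number?

*Contributions*: We answer both questions for noise-free data, a single trajectory, and known bounds $L$ and $N$.

- We introduce the procedure RandomExperiment$(L,N)$, whose inputs do not depend on the outputs. For every minimal system within the bounds and every initial state, it returns the true system with probability one after $T^\star$ samples (Theorem 6). Here $T^\star=1+\max(T_0,L^a+\kappa)<T$ if $\ell<L$ and $n<N$, with $\kappa\le n$ a reachability index, and $T^\star=T$ otherwise. Hence loose bounds cost one sample in total as long as $L^a+\kappa\le T_0$.
- The same theorem covers non-minimal systems, for which the input-output map from the given initial state is recovered. It also bounds the failure probability for inputs drawn from a finite alphabet.
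- We prove a matching lower bound (Theorem 9). Every randomized online procedure with error probability at most $\delta$ uses at least $T^\star$ samples with probability at least $1-2\delta$. This holds for almost every system and initial state, for each choice of observability indices within the bounds.

The guarantee is probabilistic: when $T^\star<T$, the data at the stopping time are not informative. The guarantee of [1] at time $T$ can nevertheless be kept in the same experiment (Remark 7).

*Relation to previous work*: Since [1], Shakouri, van Waarde and Camlibel have characterized inputs that work for a whole class of systems [5, 6, 7]. Online design for uncontrollable systems with measured state is treated in [6, 8]. Yang and Lee [9] obtain Hankel rank conditions for almost all single-input single-output systems and initial states. Boullé et al. [10] show for analytic models that if one input identifies the coefficients, then almost every random input does. A remark in [1] also notes that random inputs are informative at time $T$ with high probability. These results on identification aim at data that single out the model within its class. In our setting, such data cannot be shorter than $T$.

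The idea of stopping once a model survives a further random test comes from other fields. It appears as early termination in sparse interpolation, due to Kaltofen and Lee [11], and in the sequential compressed sensing of Malioutov, Sanghavi and Willsky [12]. For dynamical systems, successive tests share most of their randomness and the effect of an input may be delayed. Lemmas 3 and 5 determine what one successful test proves in this situation. They use a rank argument that goes back to Flanders [13].

*Outline*: Section 2 fixes notation and Section 3 recalls the result of [1]. Section 4 states the problem. Section 5 presents the experiment and Section 6 the lower bound. Sections 7 and 8 contain examples and a comparison, and Section 9 concludes.

## 2. Notation and preliminaries

We write $[i,j]$ for the integers from $i$ to $j$, $\operatorname{col}$ for vertical stacking, and $e_i$ for a standard basis vector. Matrices without rows or columns are allowed and have rank zero. Columns are numbered from $0$. A column is *redundant* if it lies in the span of the columns to its left.

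### 2.1 Input-state-output systems

Fix $m,p\ge1$. A *system* $\Sigma=(A,B,C,D)$ of order $n\ge0$ is given by

$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^p$. Its Markov parameters are $M_0=D$, $M_i=CA^{i-1}B$ for $i\ge1$, and $M_i=0$ for $i<0$. Put

$$\Omega_k=\operatorname{col}(C,CA,\dots,CA^k),\qquad \Theta_k=[M_{a-b}]_{a,b=0}^k,$$

where $\Omega_{-1}$ has no rows. The *lag* $\ell$ is the least $k\ge0$ with $\operatorname{rank}\Omega_k=\operatorname{rank}\Omega_{k-1}$. The set of systems with $\ell\le L$ and $n\le N$ is $\mathcal S_{L,N}$. The set of minimal (controllable and observable) systems is $\mathcal M$. Systems are *isomorphic* if they differ by a change of state coordinates.

### 2.2 Systems with an initial state

A *pair* $\pi=(\Sigma,x_0)$ is a system together with an initial state. Quantities belonging to pairs $\hat\pi$ and $\pi'$ carry hats and primes. Two pairs are *$t$-equivalent* if their first $t$ outputs coincide for every input, and *equivalent* if this holds for all $t$. A pair is *reduced* if $(C,A)$ is observable and $(A,[B\ \ x_0])$ is controllable. If $\Sigma$ is minimal, then $(\Sigma,x_0)$ is reduced for every $x_0$.

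Equivalence means that the systems $(A,[B\ \ x_0],C,[D\ \ 0])$ have the same Markov parameters. By realization theory [14], every pair is therefore equivalent to a reduced pair, its *reduced part*, which is unique up to a change of coordinates. It is obtained by restricting to the reachable subspace of $(A,[B\ \ x_0])$ and factoring out the unobservable states. Neither step increases the lag, and the order drops unless the pair was already reduced.

The states at times $0,\dots,j$, taken over all inputs, span

$$\mathcal X_j=\operatorname{im}\,[\,x_0\ \ Ax_0\ \cdots\ A^jx_0\ \ B\ \cdots\ A^{j-1}B\,].$$

For a reduced pair, the *reachability index* $\kappa$ is the least $j\ge0$ with $\mathcal X_j=\mathbb R^n$. Since $\mathcal X_{j+1}=\mathcal X_0+A\mathcal X_j+\operatorname{im}B$, these spaces increase strictly until they become constant. Thus $\dim\mathcal X_j\ge j$ for $j\le\kappa$, and $\kappa\le n$.

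### 2.3 Windows and Hankel matrices

Let $y$ be the output of a pair under the input $u$. For $k,s\ge0$ and $t\ge k+1$, define

$$w_{k,s}(u)=\operatorname{col}\big(y(s),\dots,y(s+k),u(s),\dots,u(s+k)\big),$$

$$H_{k,t}(u)=[\,w_{k,0}(u)\ \cdots\ w_{k,t-k-1}(u)\,].$$

Let $\mathcal W_{k,j}$ be the span of the windows $w_{k,s}(u)$ over all $s\in[0,j]$ and *all* inputs $u$. It is a subspace of

$$\mathcal B_k=\{\operatorname{col}(\Omega_kx+\Theta_kv,\ v)\mid x\in\mathbb R^n,\ v\in\mathbb R^{(k+1)m}\}.$$

The inputs $u(s),\dots,u(s+k)$ can be chosen independently of $x(s)$. Hence $\mathcal W_{k,j}$ is obtained by restricting $x$ to $\mathcal X_j$ in this formula.

For fixed $k$, put $F_r=\operatorname{col}(M_{r-k},\dots,M_r,J_{r-k},\dots,J_r)$, where $J_0=I_m$ and $J_i=0$ for $i\neq0$. Then $F_r=0$ for $r<0$, and superposition gives

$$w_{k,s}(u+v)=w_{k,s}(u)+\sum_{i\ge0}F_{s+k-i}\,v(i).\tag{1}$$

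Taking $s=j$ and $v$ supported at a single time shows that

$$\operatorname{im}F_r\subseteq\mathcal W_{k,j}\quad\text{for } r\le j+k.\tag{2}$$

Now suppose that the pair is reduced and $k\ge\ell$, so that $\Omega_{k-1}$ has full column rank. Put $\nu_k=(k+1)m+n$. Then $\dim\mathcal W_{k,j}=(k+1)m+\dim\mathcal X_j$, and we obtain three facts:

- **(F1)** $\dim\mathcal B_k=\nu_k$, and $\mathcal W_{k,j}=\mathcal B_k$ for $j\ge\kappa$.
- **(F2)** $\dim\mathcal W_{k,j}>j$ for all $j<\nu_k$.
- **(F3)** A vector in $\mathcal B_k$ is zero if its input part and its first $k$ output blocks are zero.

For (F2), use $\dim\mathcal X_j\ge j$ when $j\le\kappa$, and (F1) otherwise.

## 3. Recap of the shortest informative experiment

A pair *reproduces* the data $(u(s),y(s))_{s\in[0,t-1]}$ if it generates these outputs from these inputs. Data generated by $\Sigma\in\mathcal M\cap\mathcal S_{L,N}$ are *informative* if every system in $\mathcal M\cap\mathcal S_{L,N}$ that reproduces them from some initial state is isomorphic to $\Sigma$.

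For a reduced pair with system in $\mathcal S_{L,N}$, define

$$L^a=\min(L,N-n+\ell),\qquad T_0=\ell+\nu_\ell,\qquad T=L^a+\nu_{L^a}.$$

Note that $L^a\ge\ell$, with strict inequality exactly when $\ell<L$ and $n<N$. The main theorem of [1], together with the lower bound from [2, Thm. 9], reads as follows.

**Proposition 1.** *Let $\Sigma\in\mathcal M\cap\mathcal S_{L,N}$ and let $x_0$ be arbitrary. Informative data contain at least $T$ samples. The procedure* OnlineExperiment$(L,N)$ *of* [1] *generates informative data with exactly $T$ samples.*

That procedure restricts the inputs in only two ways. The first $m$ inputs must be linearly independent, and certain later inputs must avoid an affine hyperplane computed from the past data.

## 4. Formal problem statement

A *procedure* knows $L$ and $N$ and has a random seed whose law does not depend on the true pair. After $t$ samples, it either stops and returns a system, or chooses $u(t)$ and measures $y(t)$. These decisions are Borel functions of the seed and of $y(0),\dots,y(t-1)$. We write $\tau$ for the number of samples taken and $\mathbb P_\pi$ for probability when the true pair is $\pi$.

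A run *succeeds* if it stops and returns a system isomorphic to the true one. A procedure is *$\delta$-correct* if it succeeds with probability at least $1-\delta$ for every $\Sigma\in\mathcal M\cap\mathcal S_{L,N}$ and every $x_0$.

**Problem.** Determine how many samples a $0$-correct procedure needs, and construct a procedure that attains this number.

A deterministic $0$-correct procedure can stop only on informative data, because every pair that reproduces the data would have caused the same run. For such procedures the answer is $T$. We will show that with randomization it is

$$T^\star(\pi)=\begin{cases}T_0&\text{if }L^a=\ell,\\[2pt] 1+\max(T_0,\ L^a+\kappa)&\text{if }L^a>\ell.\end{cases}\tag{3}$$

Since $T=T_0+(m+1)(L^a-\ell)$ and $T\ge L^a+\kappa+1+mL^a$, we have

$$T^\star\le T-m(L^a-\ell).\tag{4}$$

## 5. Randomized experiment design

We start with a deterministic lemma that compares two pairs. The inequality in part (b) is a version of [2, Eq. (17)].

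**Lemma 2.** *Let $\pi$ and $\pi'$ be reduced pairs whose first $k$ outputs coincide for some input $u$.*

*(a) If $k\ge\ell'$ and $\mathcal W_{k,j}\subseteq\mathcal B'_k$, then $\pi$ and $\pi'$ are $(j+k+1)$-equivalent.*

*(b) If $k\ge\ell$ and $\mathcal B_k\subseteq\mathcal B'_k$, then $\ell'\le n'-n+\ell$. If also $k\ge\ell'$, then $\pi$ and $\pi'$ are equivalent.*

*Proof.* (a) Let $r\in[0,j+k]$ and suppose that $M_i=M_i'$ for $i<r$. By (2), the columns of $F_r-F'_r$ lie in $\mathcal B'_k$. The only block of this matrix that can be nonzero is $M_r-M'_r$, and it vanishes by (F3). By induction, the Markov parameters agree up to index $j+k$.

Similarly, $w_{k,s}(u)-w'_{k,s}(u)\in\mathcal B'_k$ for $s\in[0,j]$. Applying (F3) for $s=0,\dots,j$ in turn shows that the outputs under $u$ agree up to time $j+k$. By superposition, the same holds for every input.

(b) Vectors with zero input part show that $\operatorname{im}\Omega_k\subseteq\operatorname{im}\Omega'_k$. Deleting block rows gives

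$$n'\ge\operatorname{rank}\Omega'_{\ell-1}\ge\operatorname{rank}\Omega_{\ell-1}=n.$$

This proves the inequality if $\ell'\le\ell$. If $\ell'>\ell$, the ranks of $\Omega'_{\ell-1},\dots,\Omega'_{\ell'-1}$ increase strictly, so $n'\ge n+\ell'-\ell$. The last assertion follows by applying (a) for every $j$. ∎

The next lemma is the main step. For an input of maximal rank, one redundant column shows that the observed windows span everything that any other input could have produced by that time.

**Lemma 3.** *Fix a pair and integers $k,j\ge0$, and put $t=j+k+1$. Suppose that $u$ maximizes the rank of $H_{k,t}(\cdot)$ and that the last column of $H_{k,t}(u)$ is redundant. Then $\operatorname{im}H_{k,t}(u)=\mathcal W_{k,j}$.*

*Proof.* Write $H=H_{k,t}(u)$. By (1), $H_{k,t}(u+v)=H+K(v)$ with $K$ linear. Choose $c=\operatorname{col}(c_0,\dots,c_j)$ with $Hc=0$ and $c_j=1$.

We first use Flanders' argument [13] to show that $K(v)c\in\operatorname{im}H$ for all $v$. Choose $X$ such that the columns of $HX$ form a basis of $\operatorname{im}H$. For $\varepsilon\ne0$, the matrix

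$$(H+\varepsilon K(v))\,[\,X\ \ \varepsilon^{-1}c\,]=[\,HX+\varepsilon K(v)X\ \ \ K(v)c\,]$$

has rank at most $\operatorname{rank}H$, by maximality. Letting $\varepsilon\to0$ gives the same bound for $[\,HX\ \ K(v)c\,]$, which proves the claim.

Now let $r\in[0,j+k]$ and let $v$ be supported at the time $i=j+k-r$. By (1),

$$K(v)c=\Big(F_r+\sum_{s=0}^{j-1}c_sF_{r-j+s}\Big)v(i).$$

All indices in the sum are smaller than $r$, and $v(i)$ is arbitrary. Induction on $r$ therefore gives $\operatorname{im}F_r\subseteq\operatorname{im}H$ for all $r\le j+k$. By (1), $w_{k,s}(u+v)\in\operatorname{im}H$ for every $s\le j$ and every input $v$. Hence $\mathcal W_{k,j}\subseteq\operatorname{im}H$. The opposite inclusion holds by definition. ∎

To apply this lemma to random inputs, put

$$\bar T=L+(L+1)m+N,\qquad \Delta=(L+1)\big((L+1)m+N\big).$$

Then $T^\star\le T\le\bar T$. We call an input *regular* for a pair if it maximizes the rank of $H_{k,t}(\cdot)$ for all $k\in[0,L]$ and $t\in[k+1,\bar T]$.

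**Lemma 4.** *For every pair of order at most $N$, there is a nonzero polynomial $f$ of degree at most $\Delta$ in the entries of $u(0),\dots,u(\bar T-1)$ such that $u$ is regular whenever $f(u)\neq0$.*

*Proof.* Treat the input entries as indeterminates and fix $k\in[0,L]$. Select the columns of $H_{k,\bar T}$ that are not redundant over the field of rational functions. There are at most $\dim\mathcal B_k\le(L+1)m+N$ of them. Let $f_k$ be a nonzero maximal minor of the selected columns. The entries are affine in the input, so $\deg f_k\le(L+1)m+N$.

If $f_k(u)\ne0$, then $\operatorname{rank}H_{k,t}(u)$ is at least the number of selected columns among the first $t-k$. This number is the rank of $H_{k,t}$ over the rational functions, which bounds the rank at every input. Take $f=f_0f_1\cdots f_L$. ∎

The following lemma underlies the stopping rule. It shows that a model that fits enough samples of one regular experiment is correct for all experiments of the same length.

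**Lemma 5.** *Let $\pi$ and $\hat\pi$ be reduced pairs and let $u$ be regular for $\pi$. Let $k\in[\hat\ell,L]$ and $t\in[k+\hat\nu_k,\bar T]$. Suppose that the first $t$ outputs of $\pi$ and $\hat\pi$ under $u$ coincide.*

*(a) The first $\hat\nu_k$ columns of $H_{k,t}(u)$ form a basis of $\hat{\mathcal B}_k$.*

*(b) If $t>k+\hat\nu_k$, then $\pi$ and $\hat\pi$ are $t$-equivalent.*

*Proof.* All columns of $H_{k,t}(u)$ lie in $\hat{\mathcal B}_k$. If column $j$ is redundant, then Lemma 3 gives

$$\mathcal W_{k,j}=\operatorname{im}H_{k,j+k+1}(u)\subseteq\hat{\mathcal B}_k.\tag{5}$$

In that case $\pi$ and $\hat\pi$ are $(j+k+1)$-equivalent by Lemma 2(a), and so $\hat{\mathcal W}_{k,j}=\mathcal W_{k,j}$.

If $j$ is the first redundant column, then (5) yields $\dim\hat{\mathcal W}_{k,j}=j$. By (F2) for $\hat\pi$, this forces $j\ge\hat\nu_k$. The first $\hat\nu_k$ columns are thus independent, and (a) follows from (F1).

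If $t>k+\hat\nu_k$, then column $j=t-k-1$ is redundant by (a). The first paragraph then gives (b). ∎

By Lemma 5(b) with $k=\hat\ell$, one sample beyond $\hat T_0$ validates a model on the elapsed horizon. It remains to exclude dynamics that no input could have revealed yet. This is a uniqueness question of the kind studied in partial realization theory [15], and it accounts for the term $L^a+\kappa$ in (3).

Let $\mu$ be a probability distribution on $\mathbb R$. The procedure is as follows.

> **procedure** RandomExperiment$(L,N)$
>
> **for** $t=1,2,\dots$ **do**
>
> 1. **draw** the entries of $u(t-1)$ independently from $\mu$, and **measure** $y(t-1)$;
> 2. **compute** a pair $\hat\pi$ of least order that reproduces the $t$ samples;
> 3. **if** $\hat\ell\le L$ and $t\ge T^\star(\hat\pi)$, **return** $\hat\pi$.

Step 2 can be carried out with the construction in [2, Thms. 7 and 8], and any choice of $\hat\pi$ is allowed. A pair of least order is reduced, and its order is at most the true order. Hence $T^\star(\hat\pi)$ is defined whenever $\hat\ell\le L$. We can now state the main result.

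**Theorem 6.** *Fix a true system in $\mathcal S_{L,N}$, not necessarily minimal, and an initial state. Let $\pi$ be the reduced part of this pair. If $\mu$ has a density, the following statements hold with probability one. If $\mu$ is uniform on a finite set $S$, they hold with probability at least $1-\Delta/|S|$.*

*(a)* RandomExperiment$(L,N)$ *stops after exactly $T^\star(\pi)$ samples.*

*(b) It returns a reduced pair equivalent to the true pair. In particular, if the true system is minimal, the returned system is isomorphic to it.*

*(c) If the true system is minimal and the draws are continued, the first $T$ samples are informative.*

*Proof.* The true pair and $\pi$ generate the same data, so we work with $\pi$. Suppose that $\bar T$ inputs are drawn in advance. The polynomial of Lemma 4 vanishes with probability zero if $\mu$ has a density. In the finite case it vanishes with probability at most $\Delta/|S|$, by the Schwartz–Zippel lemma [16]. It therefore suffices to prove (a)–(c) for a regular input $u$. We do so in three steps.

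*Step 1: the procedure does not stop too early or on a wrong model.* Suppose that it returns $\hat\pi$ at a time $t\le T^\star(\pi)$, and put $k=\hat L^a$. Then $t>k\ge\hat\ell$. We claim that

$$\hat{\mathcal B}_k\subseteq\mathcal B_k.\tag{6}$$

If $k=\hat\ell$, then $t\ge\hat T_0$, and Lemma 5(a) gives $\hat{\mathcal B}_k=\operatorname{im}H_{k,t}(u)\subseteq\mathcal B_k$.

If $k>\hat\ell$, then $t>\hat T_0$. By Lemma 5(b) at depth $\hat\ell$, the two pairs are $t$-equivalent. Since also $t\ge k+\hat\kappa+1$, fact (F1) gives

$$\hat{\mathcal B}_k=\hat{\mathcal W}_{k,\hat\kappa}=\mathcal W_{k,\hat\kappa}\subseteq\mathcal B_k.$$

This proves (6). Lemma 2(b) now yields $\ell\le n-\hat n+\hat\ell\le N-\hat n+\hat\ell$. As $\ell\le L$, we get $\ell\le k$. By the second assertion of Lemma 2(b), $\hat\pi$ and $\pi$ are equivalent. Both are reduced, so $T^\star(\hat\pi)=T^\star(\pi)$, and hence $t=T^\star(\pi)$.

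*Step 2: the test is passed at $t=T^\star(\pi)$.* Let $\hat\pi$ be the pair computed at this time. Since $t\ge T_0$, we may apply Lemma 5(a) at depth $\ell$ with $\pi$ in both roles. This gives

$$\mathcal B_\ell=\operatorname{im}H_{\ell,t}(u)\subseteq\hat{\mathcal B}_\ell.$$

By Lemma 2(b), $\hat\ell\le\hat n-n+\ell\le\ell$, and the pairs are equivalent. Thus $\hat\ell\le L$ and $T^\star(\hat\pi)=t$. Together with Step 1, this proves (a) and (b).

*Step 3: informativity at time $T$.* Put $k=L^a$. Lemma 5(a), again with $\pi$ in both roles, gives $\operatorname{im}H_{k,T}(u)=\mathcal B_k$. If a pair $\pi'$ with system in $\mathcal M\cap\mathcal S_{L,N}$ reproduces the data, then $\mathcal B_k\subseteq\mathcal B'_k$. By Lemma 2(b), $\ell'\le\min(L,N-n+\ell)=k$, and $\pi'$ is equivalent to $\pi$. This proves (c). ∎

**Remark 7.** The guarantees of Proposition 1 and Theorem 6 can be combined. Let the true system be minimal and let $\mu$ have a density. Replace a draw by an admissible value whenever it violates one of the restrictions of OnlineExperiment$(L,N)$. These restrictions exclude null sets, so almost surely nothing is replaced. The resulting experiment identifies the system at time $T^\star$ with probability one. If continued, it is informative at time $T$ for every outcome of the draws.

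**Remark 8.** Theorem 6 has no exceptional systems or initial states. It does require both to be fixed independently of the draws. The distribution $\mu$ may be supported on an arbitrarily short interval, so bounds on the input amplitude do not change the length.

## 6. A matching lower bound

We first specify what "almost every pair" means. Fix integers $0\le\ell_1\le\dots\le\ell_p=\ell$ with sum $n$. Identify a signal $u$ with the formal series $\sum_{t\ge0}u(t)q^t$. Let $\mathcal V$ be the vector space of polynomial matrices $V=[P\ \ Q\ \ R]$ with $p$ rows and blocks of $p$, $m$ and $1$ columns, such that row $i$ of $P$ and $Q$ has degree at most $\ell_i$, and row $i$ of $R$ has degree less than $\ell_i$.

If $P(0)$ is nonsingular, the equation

$$Py=Qu+R\tag{7}$$

defines a pair of order $n$. Writing $P_{i,j}$ for the coefficient of $q^j$ in row $i$ of $P$, and likewise for $Q$ and $R$, this pair is

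$$\begin{aligned}P_{i,0}\,y(t)&=Q_{i,0}\,u(t)+x_{i,1}(t),\\ x_{i,j}(t+1)&=x_{i,j+1}(t)+Q_{i,j}\,u(t)-P_{i,j}\,y(t),\qquad x_{i,j}(0)=R_{i,j-1},\end{aligned}$$

for $i\in[1,p]$ and $j\in[1,\ell_i]$, where $x_{i,\ell_i+1}=0$. This is the observer form. It is observable with observability indices $\ell_1,\dots,\ell_p$ and lag $\ell$. Every observable pair with these indices has this form in suitable coordinates [14, Sec. 6.4].

"Almost every pair" refers to Lebesgue measure on $\mathcal V$. Almost every $V$ gives a minimal system. Indeed, controllability is a rank condition on a matrix that depends rationally on $V$, so it suffices to find one example. Take

$$P=\operatorname{diag}\big((1-iq)^{\ell_i}\big)_{i=1}^p,\qquad Q=\operatorname{col}\big(q^{\ell_i}\big)_{i=1}^p\,e_1^\top.\tag{8}$$

The transfer matrix $\operatorname{col}\big((z-i)^{-\ell_i}\big)_{i=1}^p\,e_1^\top$ has McMillan degree $n$.

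**Theorem 9.** *Consider a $\delta$-correct procedure with $0\le\delta<1/2$.*

*(a) For every pair $\pi$ with system in $\mathcal M\cap\mathcal S_{L,N}$ and $L^a>\ell$,*
$$\mathbb P_\pi(\tau\le L^a+\kappa)\le2\delta.$$

*(b) For every choice of observability indices with $\ell\le L$ and $n\le N$, and for almost every pair $\pi$ with these indices,*
$$\mathbb P_\pi\big(\tau<T^\star(\pi)\big)\le2\delta.$$

The proof needs three auxiliary lemmas. The first hides extra states behind the true system, in the spirit of the construction of alternative explaining systems in [2].

**Lemma 10.** *Let $\pi$ be as in Theorem 9(a). Then $\pi$ is $(L^a+\kappa)$-equivalent to a pair whose system lies in $\mathcal M\cap\mathcal S_{L,N}$ and has order greater than $n$.*

*Proof.* Put $r=L^a-\ell\ge1$. If $n=0$, then $\ell=\kappa=0$. In this case take the minimal realization of $y(t)=Du(t)+e_1u_1(t-r)$, started at rest.

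Let $n\ge1$. Choose $\zeta\ne0$ with $\Omega_{\ell-2}\zeta=0$, so that $CA^{\ell-1}\zeta\ne0$. Choose $\eta\neq0$ orthogonal to $\mathcal X_{\kappa-1}$, where $\mathcal X_{-1}=\{0\}$. By controllability, there is a real $\lambda$, not an eigenvalue of $A$, with $\eta^\top(\lambda I-A)^{-1}B\ne0$. Let $\Lambda$ be the upper triangular $r\times r$ Jordan block with eigenvalue $\lambda$, and consider

$$\begin{aligned}x(t+1)&=Ax(t)+Bu(t)+\varepsilon\zeta\,\xi_1(t),\\ \xi(t+1)&=\Lambda\xi(t)+e_r\eta^\top x(t),\\ y(t)&=Cx(t)+Du(t).\end{aligned}$$

Its order is $n+r\le N$. For $\varepsilon=0$, every left eigenvector of its state matrix is either $[a^\top\ \ 0]$, with $a^\top$ a left eigenvector of $A$, or a multiple of $[\eta^\top(\lambda I-A)^{-1}\ \ e_r^\top]$. None of these annihilates $\operatorname{col}(B,0)$. By the Hautus test the system is controllable, and it remains so for small $\varepsilon\ne0$. Fix such an $\varepsilon$.

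The output at time $t$ is the output of $\Sigma$ from the state $x(0)$, plus

$$\varepsilon\sum_{i=0}^{t-\ell}CA^{t-1-i}\zeta\,\xi_1(i).\tag{9}$$

Moreover,

$$\xi_1(i)=e_1^\top\Lambda^i\xi(0)+\sum_{s=0}^{i-r}\big(e_1^\top\Lambda^{i-1-s}e_r\big)\,\eta^\top x(s).\tag{10}$$

Suppose that the input is zero and the first $\ell+r$ outputs vanish. By (9), the first $\ell$ outputs give $x(0)=0$, and the next $r$ give $\xi_1(0)=\dots=\xi_1(r-1)=0$. By (10), $\xi(0)=0$. So the system is observable, with lag at most $\ell+r\le L$.

Finally, start it at $x(0)=x_0$ and $\xi(0)=0$, with any input. Let $i\le\kappa+r-1$ and suppose that $\xi_1$ vanishes before time $i$. Then $x$ agrees with the state of $\pi$ up to time $i$. The states in (10) therefore lie in $\mathcal X_{\kappa-1}$, and $\xi_1(i)=0$. By induction, (9) vanishes for all $t\le\ell+\kappa+r-1=L^a+\kappa-1$. ∎

Next we split $\mathcal V$ into families with $d=T_0$ parameters. Fix the first $p-1$ rows $V_1,\dots,V_{p-1}$, with $P_{1,0},\dots,P_{p-1,0}$ linearly independent. Let $\mathcal U$ be the space of rows $[\tilde P\ \ \tilde Q\ \ \tilde R]$ that obey the degree bounds of row $p$ and satisfy $\tilde P(0)=0$. It has dimension $p\ell+(\ell+1)m+\ell$ and contains

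$$\mathcal Z=\operatorname{span}\{q^jV_i\mid i\in[1,p-1],\ j\in[1,\ell-\ell_i]\}.$$

These generators are independent, as one sees from the lowest power of $q$ in the $P$-block of a linear combination. Thus $\dim\mathcal Z=p\ell-n$, and a complement $\mathcal Y$ of $\mathcal Z$ in $\mathcal U$ has dimension $d$.

Identify $\mathcal Y$ with $\mathbb R^d$. A *slice* is a family $V(\theta)$, $\theta\in\mathbb R^d$, obtained by adding $\theta\in\mathcal Y$ to the last row of a fixed $V$. The matrix $P(0)$ is constant on a slice, and we consider only slices on which it is nonsingular.

**Lemma 11.** *Suppose that $V(\theta)$ and $V(\theta')$ define isomorphic minimal systems and have the same first $\ell$ outputs for some input. Then $\theta=\theta'$.*

*Proof.* By observability, the initial states correspond under the isomorphism, so the two pairs are equivalent. Let $\mathcal Z'$ consist of the rows in $\mathcal U$ for which $\tilde Py=\tilde Qu+\tilde R$ holds for every input $u$ and the corresponding output $y$ of these pairs. Then $\mathcal Z\subseteq\mathcal Z'$ and $\theta-\theta'\in\mathcal Z'$.

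For a row in $\mathcal Z'$, the polynomial $\tilde R$ is determined by $\tilde P$ and $\tilde Q$. Comparing coefficients of $q^{s+\ell}$ shows that the $p\ell+(\ell+1)m$ free coefficients of $(\tilde P,-\tilde Q)$ annihilate all vectors

$$\operatorname{col}\big(y(s),\dots,y(s+\ell-1),u(s),\dots,u(s+\ell)\big),\qquad s\ge0.$$

By (F1) and (F3), these vectors span a space of dimension $(\ell+1)m+n$. Hence $\dim\mathcal Z'\le p\ell-n$, so $\mathcal Z'=\mathcal Z$. It follows that $\theta-\theta'\in\mathcal Y\cap\mathcal Z=\{0\}$. ∎

The third lemma is a standard fact about adaptive linear measurements of a Gaussian vector, familiar from information-based complexity [17].

**Lemma 12.** *Let $\theta\in\mathbb R^d$ be Gaussian with density $g$. For $t\in[0,d-1]$, let $\chi_t=\phi_t^\top\theta+b_t$, where $\phi_t\in\mathbb R^d$ and $b_t\in\mathbb R$ are Borel functions of $\chi_0,\dots,\chi_{t-1}$. Stack these equations as $\chi=\Phi(\chi)\theta+b(\chi)$.*

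*(a) For $h\le d$, the conditional law of $\theta$ given $\chi_0,\dots,\chi_{h-1}$ is Gaussian. Its support is the solution set of the first $h$ equations.*

*(b) For every Borel set $E\subseteq\mathbb R^d$ on which $\Phi$ is nonsingular,*
$$\mathbb P(\chi\in E)=\int_E\frac{g\big(\Phi(a)^{-1}(a-b(a))\big)}{|\det\Phi(a)|}\,da.$$

*Proof.* Given $\chi_0,\dots,\chi_{t-1}$, the coefficients $\phi_t$ and $b_t$ are constants. By induction on $t$, the conditional law of $\chi_t$ and the updated law of $\theta$ are therefore the same as for nonadaptive measurements with the coefficients frozen at their realized values. This proves (a).

Along $a\in E$, each $\phi_t$ is linearly independent of its predecessors, so each conditional law of $\chi_t$ has a density. The product of these densities is the density at $a$ of $\Phi(a)\theta+b(a)$ with frozen coefficients. This is the integrand in (b). ∎

*Proof of Theorem 9.* (a) Let $\pi'$ be the pair from Lemma 10. For a fixed seed, the runs on $\pi$ and $\pi'$ coincide during the first $L^a+\kappa$ samples. A run that succeeds on $\pi$ within that time fails on $\pi'$, so this event has probability at most $\delta$. Failure on $\pi$ also has probability at most $\delta$, and (a) follows.

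(b) For $V\in\mathcal V$, let $V^\varepsilon$ be obtained by adding $\varepsilon q^{\ell+1}e_1^\top$ to the last row of $Q$. For $\varepsilon\ne0$, we regard $V^\varepsilon$ as a pair with indices $\ell_1,\dots,\ell_{p-1},\ell+1$ and order $n+1$.

For each fixed $\varepsilon\neq0$, its system is minimal for almost every $V$. To see this, take (8) with the last row of $Q$ set to zero. The last row of the transfer matrix of $V^\varepsilon$ is then $\varepsilon z^{-1}(z-p)^{-\ell}e_1^\top$, and the McMillan degree is $n+1$.

By Fubini's theorem, it suffices to prove (b) for almost every $\theta$ in a slice on which $V(\theta)$ and all $V(\theta)^{1/i}$, $i=1,2,\dots$, are minimal for almost every $\theta$. Fix such a slice. Let $\theta$ have a Gaussian density $g$ and be independent of the seed. After the procedure stops, continue the experiment with zero inputs.

*Step 1: reduction to linear measurements.* Fix the seed, let the true pair be $V(\theta)^\varepsilon$, and put $\chi_t=P_{p,0}\,y(t)$. Since $P(0)$ is nonsingular, the first $p-1$ rows of (7) determine $y(t)$ from $\chi_t$, $u(t)$ and the past data. Consequently $u(0),\dots,u(t)$ and $y(0),\dots,y(t-1)$ are Borel functions of $\chi_0,\dots,\chi_{t-1}$, and these functions do not depend on $\theta$ or $\varepsilon$. The last row of (7) becomes

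$$\chi_t=\phi_t^\top\theta+b_t+\varepsilon\,u_1(t-\ell-1),\tag{11}$$

where inputs at negative times are zero. Since $\tilde P(0)=0$ on $\mathcal Y$, both $\phi_t$ and $b_t$ are Borel functions of $\chi_0,\dots,\chi_{t-1}$ alone. Lemma 12 therefore applies, with a matrix function $\Phi$ that does not depend on $\varepsilon$.

*Step 2: fewer than $d$ samples do not suffice.* Let $\varepsilon=0$ and $h\in\{d-1,d\}$, so that $h\ge\ell$. The values $\chi_0,\dots,\chi_{h-1}$ determine whether $\tau\le h$ and, if so, which system is returned.

All solutions $\theta$ of the first $h$ equations (11) generate the same first $h$ samples. By Lemma 11, at most one solution gives a minimal system isomorphic to the returned one. If $\phi_0,\dots,\phi_{h-1}$ do not span $\mathbb R^d$, the conditional law of $\theta$ has no atoms, by Lemma 12(a). The conditional probability of success with $\tau\le h$ is then zero.

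This case always occurs for $h=d-1$. Averaging over the seed and using $g>0$ gives

$$\mathbb P_{V(\theta)}(\tau<d\text{ and success})=0\quad\text{for almost every }\theta.$$

Since failure has probability at most $\delta$, this proves (b) when $L^a=\ell$.

*Step 3: if $L^a>\ell$, then $d$ samples do not suffice.* Put

$$\rho(\theta)=\mathbb P_{V(\theta)}(\tau\le d\text{ and success}).$$

For a fixed seed, let $E$ be the set of $\chi\in\mathbb R^d$ for which $\Phi(\chi)$ is nonsingular and the procedure returns a system of order $n$ after at most $d$ samples. Let $\alpha_\varepsilon$ be the probability over $\theta$ that $\chi\in E$ when the true pair is $V(\theta)^\varepsilon$. By Step 2 with $h=d$,

$$\int\rho g\le\mathbb E\,\alpha_0,$$

where the expectation is over the seed.

By (11), the integrand in Lemma 12(b) is continuous in $\varepsilon$. Fatou's lemma gives $\alpha_0\le\liminf_i\alpha_{1/i}$. Moreover, $L^a>\ell$ means that $\ell+1\le L$ and $n+1\le N$. For almost every $\theta$, the system of $V(\theta)^{1/i}$ therefore lies in $\mathcal M\cap\mathcal S_{L,N}$ and has order $n+1$. On this system, a run with $\chi\in E$ fails. Hence $\mathbb E\,\alpha_{1/i}\le\delta$, and a second application of Fatou's lemma yields

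$$\int\rho g\le\delta.$$

This holds for every Gaussian density $g$. The Gaussian mollifications of the bounded function $\rho$ converge to it almost everywhere, so $\rho\le\delta$ almost everywhere. Adding the failure probability gives $\mathbb P_{V(\theta)}(\tau\le T_0)\le2\delta$ for almost every $\theta$.

Finally, by (3), the event $\{\tau<T^\star\}$ equals either $\{\tau\le T_0\}$ or $\{\tau\le L^a+\kappa\}$. The latter is covered by (a). ∎

**Remark 13.** In Theorem 9(b), "almost every" cannot be replaced by "every", because a procedure may guess. Fix a pair $\hat\pi$ with system in $\mathcal M\cap\mathcal S_{L,N}$ and put $t=\hat L^a+\hat\kappa+1$. Let $\mu$ have a density, and modify RandomExperiment so that it also returns $\hat\pi$ at time $t$ if $\hat\pi$ reproduces the data. If the true pair is not $t$-equivalent to $\hat\pi$, this happens with probability zero. If it is $t$-equivalent, the argument in Step 1 of the proof of Theorem 6 shows that it is equivalent to $\hat\pi$. The modified procedure is thus $0$-correct and needs only $t$ samples on $\hat\pi$. In particular, the threshold in Theorem 9(a) is sharp for each individual pair.

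## 7. Illustrative examples

### 7.1 Identification from data that are not informative

Let $m=p=L=N=1$ and let the true system be $y=Du$. Then $T=3$ and $T^\star=2$. The procedure stops after observing that $y(0)u(1)=y(1)u(0)$.

These two samples are not informative. If $u(0)u(1)\neq0$ and $\gamma=u(1)/u(0)$, they are also reproduced by the minimal system

$$x(t+1)=u(t),\qquad y(t)=-\gamma x(t)+(D+1)u(t),\qquad x(0)=u(0)/\gamma.$$

This alternative depends on the draws. For a *fixed* minimal first-order system $(A',B',C',D')$ with initial state $x_0'$, we have

$$y(0)u(1)-y(1)u(0)=C'x_0'\,u(1)-C'A'x_0'\,u(0)-C'B'\,u(0)^2.$$

Since $C'B'\ne0$, this is almost surely nonzero when $\mu$ has a density. Such a system is mistaken for a static one with probability zero.

### 7.2 Dependence on the prior bounds

The example in [1] has

$$A=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\quad B=\begin{bmatrix}1&0\\0&1\\0&1\end{bmatrix},\quad C=\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix},\quad D=\begin{bmatrix}1&0\\0&0\end{bmatrix},$$

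and $x_0=\operatorname{col}(1,1,0)$. Here $n=3$, $\ell=2$ and $T_0=11$. The matrix $[x_0\ \ B]$ is nonsingular, so $\kappa=1$. For $L=N\ge4$ we obtain $T=3N+2$ and $T^\star=1+\max(11,N)$.

| $L=N$ | 3 | 4 | 11 | 50 |
|---|---|---|---|---|
| $T$ | 11 | 14 | 35 | 152 |
| $T^\star$ | 11 | 12 | 12 | 51 |

## 8. Comparison to previous work

In the designs of [1, 3, 4], a bound on the lag is multiplied by the number of inputs. In (3), only the true lag is. The table shows the effect for the parameters used in [1], namely $m=80$, $p=10$, $\ell=20$, $n=100$, $L=100$ and $N=150$.

| Method | Inputs use past outputs | Guarantee | Samples |
|---|---|---|---|
| Persistency of excitation of order $N+L+1$ [3] | no | informative data | 20330 |
| Online design with fixed depth [4] | yes | informative data | 8280 |
| OnlineExperiment [1] | yes | informative data | 5850 |
| RandomExperiment | no | exact with probability one | 1801 |

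With the lag and order known exactly, the design of [1] would use 1800 samples. The value $T^\star=1801$ holds for all bounds with $20<L^a\le1700$. For the bounds in the table, $\Delta=831230<2^{20}$. Drawing from $2^{32}$ input levels therefore gives a failure probability below $2^{-12}$, provided that measurements and computations are exact.

By (4), the improvement over [1] is strict whenever $\ell<L$ and $n<N$. If $\ell=L$ or $n=N$, then $T^\star=T$. In that case Theorem 9 shows that, for almost every pair, the length in [1] is optimal among randomized procedures as well.

## 9. Conclusions

A random input and a stopping rule identify a noise-free minimal linear system with probability one from $T^\star$ samples, given upper bounds on its lag and order. Unless one of the bounds is tight, this is fewer than any informative data set contains. The saving is possible because one redundant column of a Hankel matrix of maximal rank validates a model for all inputs over the elapsed horizon. Outside a null set of systems and initial states, no other use of randomization or output feedback achieves the same guarantee sooner. The arguments rely on exact data, and we have not addressed noise.
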